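# Entropy production of periodic diffusions: minimax rates and exact adaptive estimation at low smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the entropy production rate of a stationary diffusion with unit diffusion matrix on the $d$-dimensional torus, $d\ge2$, observed continuously up to time $T$. The drift lies in a known Hölder ball of exponent $\gamma\in(0,1)$ and satisfies a weighted Sobolev constraint of order $\beta>\gamma$. We show that the minimax rate is $T^{-1/2}\vee(T^{-4\beta/(4\beta+d)}\wedge T^{-\beta/(2\beta+1)})$. For $\beta<d/4-1$, its exponent is free of the dimension and better than in Gaussian white noise. In this range we find the exact asymptotic minimax risk among estimators that are nearly parametric at smooth drifts, and we attain it without knowing the Sobolev order or radius. The constant comes from an inequality for a matrix-valued Riesz energy and grows like $d^{2\beta/(2\beta+1)}$. The main tool is a bias correction of arbitrary order that uses a pilot estimate and a single path of bounded duration.

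**Keywords** Ergodic diffusion · Entropy production · Exact constants · Sharp adaptivity · Nonlinear functionals

**Mathematics Subject Classification** 62M05 · 62G05 · 62G20

## 1 Introduction and motivation

Much of the exact statistical theory for multivariate diffusions assumes reversibility. Strauch [22] studies sharp adaptive pointwise drift estimation under the identity $2b\rho=\sigma\sigma^\top\nabla\rho$, which links the drift $b$, the dispersion matrix $\sigma$ and the invariant density $\rho$. She asks how the dimension enters the risk. She also suggests that the Gaussian approximation of Dalalyan and Reiß [5] persists, in a reduced sense, at lower smoothness. We address both points for the functional that measures how far this identity fails.

We observe a stationary solution of

$$\mathrm dX_t=b(X_t)\,\mathrm dt+\mathrm dW_t,\qquad 0\le t\le T,\tag{1.1}$$

on $\mathbb T=\mathbb R^d/\mathbb Z^d$, the periodic setting of [19]. The probability current and the entropy production rate are

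$$J:=b\rho-\tfrac12\nabla\rho,\qquad e(b):=2\int_{\mathbb T}\frac{|J|^2}{\rho}.$$

The number $e(b)$ is the relative entropy per unit time between the process and its time reversal. It is the basic measure of dissipation in a steady state [4, 13]. Estimators from trajectories have been proposed in physics, see [2, 11], but we are not aware of published minimax rates for estimating it.

The theory of quadratic functionals [3, 7] suggests the rate $T^{-1/2}\vee T^{-4\beta/(4\beta+d)}$. We work with classes $\mathcal S(\beta,L)$ on which $b$ is bounded in $C^\gamma$ and $\sqrt\rho\,b$ has Sobolev seminorm of order $\beta>\gamma$ at most $L$. On these classes the minimax rate turns out to be

$$R_T(\beta):=\begin{cases}T^{-\beta/(2\beta+1)},&\beta<d/4-1,\\ T^{-4\beta/(4\beta+d)},&d/4-1\le\beta<d/4,\\ T^{-1/2},&\beta\ge d/4.\end{cases}$$

Our main result concerns the first range, which requires $d\ge5$. Put

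$$\psi_T(\beta,L):=2\,\omega_{\beta,d}\,L^{\frac2{2\beta+1}}\left(\frac{2\log T}{(2\beta+1)T}\right)^{\frac\beta{2\beta+1}},\tag{1.2}$$

with $\omega_{\beta,d}$ defined in (2.3). We construct one estimator whose maximal squared risk over every $\mathcal S(\beta,L)$ is at most $(1+o(1))\psi_T^2(\beta,L)$. In particular, its squared risk at smooth drifts is at most $T^{-1+o(1)}$. For $\gamma<\beta<d/4-1$, no estimator with the latter property improves the constant. Moreover $\omega_{\beta,d}\asymp d^{2\beta/(2\beta+1)}$, so up to absolute constants the dimension only replaces $T$ by $T/d^2$ in the denominator of (1.2).

The gain comes from correlations of the path at short time lags. These depend nonlinearly on the whole drift. A pilot estimate of the drift converges very slowly when $d$ is large, so we need bias corrections of arbitrarily high order. For independent data these are usually built from several observations near the same point. At our scales the path rarely returns to a place it has left. We show that a single passage suffices (Proposition 2).

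Several ingredients have precedents. The logarithmic cost of adaptation for quadratic functionals is due to Efromovich and Low [9], and Klemelä [14] found exact constants in the Gaussian model. Our selection rule follows Lepski [16], with scale-dependent thresholds as in [8] and kernels chosen by the duality of optimal recovery [6]. Higher-order corrections for independent data are developed in [15, 20]. The use of bridges in Proposition 2 is related to the duality formulas of [21]. Priors made of independent bumps are classical [12].

*Outline of the paper.* Section 2 defines the classes and the constant. Sections 3 and 4 contain the lower bounds and the estimators, and Section 5 combines them. Section 6 is a discussion. Auxiliary results are proved in Appendix A and the risk bounds in Appendix B.

*General definitions and notation.* On $\mathbb T$, $|z|$ is the distance to $0$ and $\langle\cdot,\cdot\rangle$ is the Lebesgue $L^2$ product. Matrices and tensors carry the Euclidean norm. The operator $k(hD)$ multiplies the Fourier coefficient $\hat u(\xi)$, $\xi\in2\pi\mathbb Z^d$, by $k(h\xi)$. We put $\|u\|_{\dot H^s}^2:=\sum_{\xi\ne0}|\xi|^{2s}|\hat u(\xi)|^2$ and

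$$\Pi_\xi:=\xi\xi^\top/|\xi|^2\quad(\Pi_0:=0),\qquad P:=I-\Pi,\qquad\Theta:=P-\Pi.$$

The same letters denote the corresponding multipliers. Fix a smooth, radially nonincreasing $\chi$ that equals $1$ on $\{|\xi|\le1\}$ and $0$ on $\{|\xi|\ge2\}$, and write $\chi_h:=\chi(hD)$. The Green function of $\Delta/2$ on $\mathbb R^d$, $d\ge3$, is $G$. An event is *negligible* if its probability is $O(T^{-N})$ for every $N$, uniformly in $b$. Constants in $\lesssim$ do not depend on $T$, on bandwidths, or on the drift within its class.

## 2 Preliminaries

Fix $\gamma\in(0,1)$ and $M>0$. Let $\mathcal H(M)$ be the set of vector fields on $\mathbb T$ with $\|b\|_{C^\gamma}\le M$. For such a drift, write

$$j:=\rho b,\qquad w:=\sqrt\rho\,b,\qquad b^*:=\nabla\log\rho-b,$$

and define

$$\mathcal S(\beta,L):=\{b\in\mathcal H(M):\|w\|_{\dot H^\beta}\le L\}.$$

The weight $\sqrt\rho$ makes the exact constant independent of $\rho$. Estimators may depend on $d,\gamma,M$.

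The time reversal of $X$ is a diffusion with drift $b^*$ [10]. Stationarity means that $\operatorname{div}J=0$. Hence $J=Pj$, $\nabla\rho=2\Pi j$ and $b^*=-\Theta j/\rho$. Since $J$ is orthogonal to gradients and $b^*=\frac12\nabla\log\rho-J/\rho$, we have

$$e(b)=2\langle J,b\rangle=-2\langle j,Pb^*\rangle.\tag{2.1}$$

By Cauchy–Schwarz, $e(b)\le2M^2$. All final estimators are projected onto $[0,2M^2]$, so negligible events do not affect our risk bounds.

For $d\ge5$, let $\mathcal N$ be the set of nonzero pairs $\nu=(\nu_\perp,\nu_\parallel)$ of nonnegative radial functions in $C_c^\infty(\mathbb R^d\setminus\{0\})$. They represent the spectra of the divergence-free and gradient parts of a drift. Put

$$\mathsf M_\nu:=\frac{\nu_\perp}{d-1}P-\nu_\parallel\Pi,\qquad \mathsf R_\nu(z):=\int e^{i\xi\cdot z}\,\mathsf M_\nu(\xi)\,\mathrm d\xi,$$

$$m(\nu):=\int\nu_\perp,\qquad s(\nu):=\int|\xi|^{2\beta}(\nu_\perp+\nu_\parallel),$$

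$$\mathcal E(\nu):=\int G\,|\mathsf R_\nu|^2=2\iint\frac{\operatorname{tr}(\mathsf M_\nu(\xi)\mathsf M_\nu(\xi'))}{|\xi-\xi'|^2}\,\mathrm d\xi\,\mathrm d\xi'.\tag{2.2}$$

The constant in (1.2) is

$$\omega=\omega_{\beta,d}:=\sup_{\nu\in\mathcal N}\frac{m(\nu)}{s(\nu)^{1/(2\beta+1)}\,\mathcal E(\nu)^{\beta/(2\beta+1)}}.\tag{2.3}$$

The ratio is invariant under scalar multiplication and dilation, so we may normalize $s=\mathcal E=1$. The supremum is finite by Theorem 3(c), whose proof uses no other result.

## 3 Lower bounds

**Theorem 1** *Let $d\ge2$, $\beta>\gamma$ and $L>0$.*

(a) *We have*
$$\liminf_{T\to\infty}\ \inf_{\hat e_T}\ \sup_{b\in\mathcal S(\beta,L)}R_T^{-2}(\beta)\,\mathbf E_b(\hat e_T-e(b))^2>0.$$

(b) *If $\beta<d/4-1$, then every sequence of estimators with $\mathbf E_0\hat e_T^2\le T^{-1+o(1)}$ at the drift $b=0$ satisfies*
$$\liminf_{T\to\infty}\ \sup_{b\in\mathcal S(\beta,L)}\psi_T^{-2}(\beta,L)\,\mathbf E_b(\hat e_T-e(b))^2\ge1.$$

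The proof is in Appendix B.1. Part (a) uses a $\chi^2$ bound. That bound would lose the constant in (b), so there we compute the posterior mean of the drift along the path.

## 4 Construction of sharp adaptive estimators

Let $d\ge5$. Let $\mathcal K$ consist of the multipliers $k=k_\perp P+k_\parallel\Pi$ with real radial $k_\perp,k_\parallel\in C_c^\infty(\mathbb R^d\setminus\{0\})$. For $k\in\mathcal K$, put

$$\check k(z):=(2\pi)^{-d}\int e^{i\xi\cdot z}k(\xi)\,\mathrm d\xi,\qquad\sigma^2(k):=\int_{\mathbb R^d}\frac{|\check k|^2}{G}.$$

Note that $\sigma(k(t\,\cdot))=\sigma(k)/t$. We also use $k_0:=\chi P$, for which $\sigma(k_0)$ denotes a sufficiently large constant depending only on $d$ and $\chi$. In view of (2.1), consider

$$A(k,h):=-\langle j,k(hD)b^*\rangle,\qquad e_h:=2A(k_0,h).$$

**Lemma 1** *For $k\in\mathcal K$, $b\in\mathcal S(\beta,L)$ and $h\le1$,*

$$A(k,h)=\langle w,k(hD)\Theta w\rangle+O(h^{2\beta+1}),\qquad e(b)-e_h=2\langle w,(I-\chi_h)Pw\rangle+O(h^{2\beta+1}).$$

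*In particular, both quantities are $O(h^{2\beta})$. The constants are locally uniform in $(\beta,L)\in(0,\infty)^2$.*

**Proposition 1** *Let $\delta\in(0,1)$ and $k\in\mathcal K\cup\{k_0\}$. For $T\ge T_0(\delta,k)$ and $T^{-1}\le h\le T^{-\delta}$, there is an estimator $\hat A(k,h)$ such that*

$$\mathbf P_b\left(|\hat A(k,h)-A(k,h)|>\delta h^{2\beta}+\frac{(\sigma(k)+\delta)u}{h\sqrt T}\right)\le3e^{-u^2/2}\tag{4.1}$$

*for all $\beta\in[\delta,1/\delta]$, $b\in\mathcal S(\beta,1/\delta)$ and $1\le u\le10\sqrt{\log T}$.*

The estimator uses the path just before time $t$ to estimate $k(hD)b^*(X_t)$, and integrates the result against $\mathrm dX_t$.

*The adaptive procedure.* Let $k_1,k_2,\dots$ be a subset of $\mathcal K$ that is dense in the test function topology and closed under rational dilations. Let $n=n(T)\le\log\log T$ tend to infinity, and put $\delta:=1/n$. We let $n$ grow so slowly that Proposition 1 applies to $k_0,\dots,k_n$ and

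$$|A(k_i,h)|\le h^{2\beta}\log\log T\qquad(1\le i\le n,\ h\le1,\ \beta\in[1/n,n],\ b\in\mathcal S(\beta,n)).\tag{4.2}$$

This is possible by Lemma 1. Put $\hat e_h:=2\hat A(k_0,h)$, and let $\mathcal G$ be the set of powers of $2$ in $[T^{-1/2},T^{-\delta}/2]$. Call $h\in\mathcal G$ *active* if

$$|\hat e_h-\hat e_{2h}|>\frac{31(\sigma(k_0)+1)}h\sqrt{\frac{\log T}T},\tag{4.3}$$

or if, for some $1\le i\le n$,

$$\hat A(k_i,h)>\frac{\sigma(k_i)+2\delta}h\sqrt{\frac{4\log(1/h)}T}.\tag{4.4}$$

Let $\hat h$ be the smallest active bandwidth, or $\max\mathcal G$ if there is none. Let $\lambda\asymp(\log T)^{1/4}$ be a power of $2$. The adaptive estimator $\tilde e_T$ is the projection of $\hat e_{\hat h/\lambda}$ onto $[0,2M^2]$.

**Theorem 2** (a) *For $d\ge2$ and $\beta,L>0$, some estimator has maximal squared risk $O(R_T^2(\beta))$ over $\mathcal S(\beta,L)$.*

(b) *For $d\ge5$ and all $\beta,L>0$,*
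$$\limsup_{T\to\infty}\ \sup_{b\in\mathcal S(\beta,L)}\psi_T^{-2}(\beta,L)\,\mathbf E_b(\tilde e_T-e(b))^2\le1.$$

Proposition 1 and Theorem 2 are proved in Appendix B.2.

## 5 Sharp adaptivity and the effect of the dimension

**Theorem 3** *Let $d\ge2$, $\beta>\gamma$ and $L>0$.*

(a) *The minimax squared risk for $e(b)$ over $\mathcal S(\beta,L)$ is of order $R_T^2(\beta)$.*

(b) *Let $\beta<d/4-1$. The estimator $\tilde e_T$ has squared risk at most $T^{-1+o(1)}$ at each $C^\infty$ drift in $\mathcal H(M)$, and*
$$\sup_{b\in\mathcal S(\beta,L)}\mathbf E_b(\tilde e_T-e(b))^2=(1+o(1))\,\psi_T^2(\beta,L).$$
*No estimator with the first property achieves a smaller constant.*

(c) *There are absolute constants $c,C>0$ such that $c\le d^{-2\beta/(2\beta+1)}\omega_{\beta,d}\le C$ for all $d\ge5$ and all $\beta>0$.*

*Proof* Parts (a) and (b) follow from Theorems 1 and 2, because a smooth drift in $\mathcal H(M)$ belongs to some $\mathcal S(\beta',L')$ for every $\beta'$.

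For (c), let $t$ be the cosine of the angle between two independent uniform directions. Then

$$\mathbf Et^2=\frac1d,\qquad\operatorname{Var}(t^2)=\frac{2(d-1)}{d^2(d+2)}\ge\frac1{d^2},\qquad\mathbf E\frac{t^2}{1-t^2}=\frac1{d-3}.$$

Splitting $\mathsf M_\nu$ into its scalar and traceless parts gives

$$\mathcal E=\frac2d\iint\frac{\mu(\xi)\mu(\xi')}{|\xi-\xi'|^2}+2\iint\frac{t^2-1/d}{|\xi-\xi'|^2}\,\tau(\xi)\tau(\xi'),\qquad\mu:=\nu_\perp-\nu_\parallel,\quad\tau:=\nu_\parallel+\frac{\nu_\perp}{d-1}.$$

Both terms are nonnegative. At radii $r,r'$, the symmetry $t\mapsto-t$ lets us replace $|\xi-\xi'|^{-2}$ by $(r^2+r'^2)^{-1}(1-\kappa t^2)^{-1}$, where $\kappa=4r^2r'^2/(r^2+r'^2)^2\le1$.

Let $\nu_\perp=\nu_\parallel$ approach the uniform probability on the unit sphere. In the limit, $m=1$, $s=2$ and $\mathcal E=2d/((d-1)^2(d-3))$. This proves the lower bound.

For the upper bound, assume $s=\mathcal E=1$. We have

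$$\mathbf E\frac{t^2-1/d}{1-\kappa t^2}=\sum_{l\ge1}\kappa^l\operatorname{Cov}(t^2,t^{2l})\ge\frac\kappa{d^2}.$$

Hence $\nu_\parallel$ has mass at most $Cdr$ on each shell $\{r\le|\xi|\le2r\}$. The potential of the uniform probability on the sphere of radius $r$ lies between $(r^2+|\xi|^2)^{-1}$ and twice this function. Apply Cauchy–Schwarz for the energy $|\xi-\xi'|^{-2}$ to this measure and $\mu$. It yields

$$\int\frac{\nu_\perp}{r^2+|\xi|^2}\le\frac{\sqrt d}r+2\int\frac{\nu_\parallel}{r^2+|\xi|^2}\le\frac{Cd}r.$$

Thus $m\le Cdr+r^{-2\beta}$. Take $r=d^{-1/(2\beta+1)}$. □

## 6 Discussion

*Comparison with the Gaussian model.* For divergence-free drifts, $\rho=1$ and the Gaussian counterpart of (1.1) is the observation of $b$ in white noise of level $T^{-1/2}$. In that model, the prior used for Theorem 1(a) has $1+\chi^2\le\exp(CT^2h^{4\beta+d})$. So no estimator there beats $T^{-4\beta/(4\beta+d)}$. For $\gamma<\beta<d/4-1$, the diffusion is therefore better by a power of $T$. In this range, no notion of equivalence that preserves minimax rates for $e(b)$ can hold.

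*Interpretation of the constant.* The two parts of the drift enter $\mathsf M_\nu$ with opposite signs. A rough potential can thus partly hide a rough current, although it produces no entropy by itself. The example in the proof of Theorem 3(c) uses this cancellation to produce the factor $d^2$.

*Scope.* All limits are taken for fixed $d$, and we do not quantify how large $T$ must be. The correction in Proposition 2 is obtained by a Hilbert space argument and is not a practical algorithm. We do not determine exact constants for $\beta\ge d/4-1$.

## Appendix A: Auxiliary results

### A.1 Basic estimates

Let $p_t^b$ be the transition density on $\mathbb T$. For bounded Hölder drifts on $\mathbb R^d$ and $t\le1$, the transition density has two-sided Gaussian bounds, and its gradient in the starting point has a Gaussian upper bound with an extra factor $t^{-1/2}$ [18, Theorem 1.2]. By periodization and Doeblin's theorem, $\rho\asymp1$ and $|p_t^b(x,y)-\rho(y)|\lesssim e^{-\kappa t}$ for $t\ge1$ and some $\kappa>0$. Together with Chapman–Kolmogorov, this gives, for all $t>0$ and $\Gamma_t:=p^0_{Ct}(0,\cdot)$,

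$$\begin{gathered}p_t^b(x,y)\lesssim\Gamma_t(y-x),\qquad|\nabla_xp_t^b(x,y)|\lesssim t^{-1/2}e^{-\kappa t}\,\Gamma_t(y-x),\\ p_t^b(x,y)\asymp(t\wedge1)^{-d/2}\quad\text{if }|x-y|^2\le t.\end{gathered}\tag{A.1}$$

Pieces of the path separated by gaps of length $\log^2T$ can therefore be coupled with independent stationary pieces outside a negligible event. We treat such pieces as independent.

We also use Kac's moment bound: if $F\ge0$ and $\sup_x\mathbf E_x\int_0^tF(X_s)\mathrm ds\le a$, then the $p$-th moment of the integral is at most $p!\,a^p$.

*Regularity.* The equation $\rho=1+2\Delta^{-1}\operatorname{div}(b\rho)$ bounds $\rho$ first in $C^\gamma$ and then in $C^{1+\gamma}$. Hence $J$ is bounded and $b^*\in\mathcal H^*:=\mathcal H(M^*)$ for some $M^*$.

For $b\in\mathcal S(\beta,L)$, write $b\rho=\sqrt\rho\,w$ and iterate the same equation, using the product and composition estimates in $H^s\cap L^\infty$ [1, Ch. 2]. Every power of $\rho$ is then bounded in $H^{\beta+1}\cap C^1$. The fields $j,J,b^*$ are bounded in $H^\beta\cap L^\infty$. These bounds are locally uniform in $(\beta,L)$.

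*Linear statistics.* For smooth $F$, put $I(F):=\int_0^TF(X_t)\cdot\mathrm dX_t$, and let $I^*(F)$ be the same Itô integral along the reversed path. Their means are $T\langle F,j\rangle$ and $T\langle F,\rho b^*\rangle$. So $(I-I^*)(F)/(2T)$ is unbiased for $\langle F,J\rangle$. We have

$$\operatorname{Var}I(F)+\operatorname{Var}I^*(F)\lesssim T\|F\|_2^2,\qquad\int_0^T\operatorname{div}F(X_t)\,\mathrm dt=-I(F)-I^*(F).\tag{A.2}$$

The bound follows from Itô's isometry and mixing. The identity is the Lyons–Zheng decomposition: a Stratonovich integral changes sign under time reversal.

*Pilot estimators.* From the path on $[0,T/\log T]$ we obtain $\tilde\rho\asymp1$ and $\tilde b^*$ such that, outside a negligible event,

$$\|\tilde\rho-\rho\|_\infty+\|\tilde b^*-b^*\|_\infty\le\vartheta_T:=T^{-\gamma/(9d)}.\tag{A.3}$$

Indeed, by (A.1), the solution of the Poisson equation with a centered Hölder right-hand side $F$ is bounded in $C^1$ by $C\|F\|_\infty$. Itô's formula and the exponential martingale inequality then show that each empirical Fourier coefficient of $\rho$ and of $\rho b^*$ has error at most $T^{-1/4}$ outside a negligible event. Apply $\chi_\ell$ with $\ell=T^{-1/(8d)}$, clip the density estimate, and take the ratio. The error is $O(T^{-1/8}+\ell^\gamma)$.

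*Duhamel expansion.* For a tensor-valued kernel $K$ on $\mathbb T^l$, write

$$K[f]:=\int K(x)\cdot f(x_1)\otimes\dots\otimes f(x_l)\,\mathrm dx.$$

Let $c,g\in\mathcal H^*$ and $f=g-c$. Iterating Duhamel's formula gives

$$p_s^g(x,y)=p_s^c(x,y)+\sum_{l=1}^mD_l[f]+\tilde D_{m+1}[f],\tag{A.4}$$

$$D_l(z):=\int_{s_0+\dots+s_l=s}p^c_{s_0}(x,z_1)\bigotimes_{i=1}^l\nabla p^c_{s_i}(z_i,z_{i+1}),\qquad z_{l+1}:=y.$$

The kernel $\tilde D_l$ has $p^g$ in its last factor. By (A.1) and the semigroup property of $\Gamma$,

$$\|D_l\|_{L^1}+\sqrt s\,\|\nabla_xD_l\|_{L^1}\lesssim s^{l/2}\,\Gamma_s(y-x),\tag{A.5}$$

and the same bound holds for $\tilde D_l$.

*Proof (of Lemma 1)* For $a\in H^{\beta+1}\cap C^1$, $u\in H^\beta\cap L^\infty$ and $k\in\mathcal K$, we claim that

$$\|k(hD)(au)-a\,k(hD)u\|_2\lesssim h^{\beta+1}.$$

The part $a-\chi_{Ch}a$ has $L^2$ norm $O(h^{\beta+1})$, and $k(hD)$ is bounded on $L^2$ and $L^\infty$. The commutator with $\chi_{Ch}a$ has norm $O(h)$ on $L^2$, because $a$ is Lipschitz. For large $C$ it annihilates $\chi_{Ch}u$, while $\|u-\chi_{Ch}u\|_2\lesssim h^\beta$. This proves the claim.

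Take a scalar $\tilde k\in\mathcal K$ equal to $1$ on the support of $k$. Up to $O(h^{\beta+1})$ in $L^2$, the claim gives

$$\tilde k(hD)j=\rho^{1/2}\,\tilde k(hD)w,\qquad-k(hD)b^*=\rho^{-1/2}\,k(hD)\Theta w.$$

Both right-hand sides are $O(h^\beta)$ in $L^2$. Their inner product gives the first assertion. For the second, apply the first to $k_0(\cdot/2)-k_0$ at the bandwidths $h,h/2,\dots$, sum, and use (2.1). □

### A.2 Nearly optimal multipliers

**Lemma 2** *For $B\ge1$ and $\delta'>0$, there are $k\in\{k_1,k_2,\dots\}$ and $\alpha\ge0$ such that $\alpha+\sigma(k)\le\omega+\delta'$ and, as symmetric matrices,*

$$(1-\chi(B\xi))P_\xi\le k(\xi)\Theta_\xi+\alpha|\xi|^{2\beta}I\qquad\text{for all }\xi.$$

*Proof* A small change of $k$ can be absorbed in $\alpha$, so it suffices to find $k\in\mathcal K$. Let $\nu$ range over pairs of nonnegative radial measures on $\mathbb R^d\setminus\{0\}$ with $s(\nu)\le1$. This set is convex and vaguely compact. The function

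$$\Phi(k,\nu):=\int(1-\chi(B\,\cdot)-k_\perp)\,\mathrm d\nu_\perp+\int k_\parallel\,\mathrm d\nu_\parallel+\sigma(k)$$

is convex in $k$, and affine and continuous in $\nu$. Its maximum over $\nu$ is $\alpha+\sigma(k)$, with $\alpha$ the smallest admissible value for $k$. By the minimax theorem, it suffices to show that $m(\nu)\le\omega$ whenever $\inf_k\Phi(k,\nu)>-\infty$. By homogeneity, this condition means that

$$\int\operatorname{tr}(k\,\mathrm d\mathsf M_\nu)\le\sigma(k)\qquad(k\in\mathcal K).\tag{A.6}$$

Testing (A.6) on shells shows that $\nu$ has mass $O(r)$ on $\{r\le|\xi|\le2r\}$. Since also $s(\nu)\le1$, the measure $\nu$ is finite.

Averaging over the orthogonal group does not increase $\sigma$. So (A.6) extends to all real, even, matrix-valued $k\in C_c^\infty(\mathbb R^d\setminus\{0\})$. It extends further to $C_c^\infty(\mathbb R^d)$, because $\sigma(k\chi(N\,\cdot))=O(1/N)$. The left side of (A.6) equals $\int\check k\cdot\mathsf R_\nu$. Hence $\int G|\mathsf R_\nu|^2\le1$.

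Finally, multiply $\nu$ by $\chi(\cdot/N)-\chi(N\,\cdot)$ and average it smoothly over dilations close to $1$. This gives elements of $\mathcal N$ for which $m$ and $s$ converge to $m(\nu)$ and $s(\nu)$. Their kernels converge to $\mathsf R_\nu$ in $L^2(G)$. Indeed, $G$ is a Muckenhoupt $A_2$ weight, so the operators involved are uniformly bounded on $L^2(G)$, and they converge to the identity on $C_c^\infty$. Now (2.3) gives $m(\nu)\le\omega$. □

### A.3 Polynomials of the drift from one path

In this subsection, $\mathbf E^g$ refers to the diffusion with drift $g$ started at $0$.

**Proposition 2** *Let $d\ge3$, $m\in\mathbb N$ and $\zeta\in(0,1)$. There are $U,C<\infty$ with the following property. Let $\vartheta\in(0,1]$ and $c\in\mathcal H^*$, and let*

$$\Psi(c+f)=K_0+\sum_{l=1}^mK_l[f],\qquad K_0^2+\sum_{l=1}^m\int|K_l(x)|^2\prod_{i=1}^l|x_i|^{d-2}\,\mathrm dx\le1.$$

*Then there is a bounded Borel function $S$ of the path on $[0,U]$ such that*

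$$|\mathbf E^gS-\Psi(g)|\le C\vartheta^m,\qquad\mathbf E^gS^2\le C\vartheta^{-\zeta}$$

*for all $g\in\mathcal H^*$ with $\|g-c\|_\infty\le\vartheta$.*

*Proof* **Step 1: spaces of kernels.** Put $x_0:=0$. For $x\in\mathbb T^l$, let $\mathcal W(x)$ be the minimum of $\prod_{i=1}^l|x_i-x_{i-1}|$ over all reorderings of $x_1,\dots,x_l$. We claim that

$$\mathcal W(x)\asymp\prod_{i=1}^l\operatorname{dist}(x_i,\{x_0,\dots,x_{i-1}\}).\tag{A.7}$$

On $\{x_0,\dots,x_l\}$, let $\varrho(x,x')$ be the least possible longest step of a chain from $x$ to $x'$. This is an ultrametric, and $\varrho(x,x')\le|x-x'|\le l\varrho(x,x')$. Let $N(r)$ be the number of classes of the relation $\varrho\le r$.

In every ordering, exactly $N(r)-1$ of the points $x_1,\dots,x_l$ have $\varrho$-distance greater than $r$ from all their predecessors. So the right side of (A.7), computed with $\varrho$, does not depend on the ordering. It is therefore a lower bound for $\mathcal W$. The classes are nested, so some ordering that starts at $x_0$ lists each class consecutively. That ordering has exactly $N(r)-1$ steps of $\varrho$-length greater than $r$. This proves (A.7).

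Put $\eta:=\zeta/(2md)$ and $\mathsf p:=d-2+\eta$. Let $\mathbb H_l$ be the Hilbert space of kernels with norm $\|K\|^2:=\int|K|^2\mathcal W^{\mathsf p}$. By (A.7), $\|K_l\|\lesssim1$, and $\int\mathcal W^{-a}<\infty$ for $a<d$. In particular, $\|K\|_{L^1}\lesssim\|K\|$. The following two operations on nonnegative kernels are bounded.

(i) *Adding a variable:* $K(x)\mapsto K(x)|z-x_i|^{1-d}$, where $0\le i\le l$. Indeed, $\mathcal W(x,z)\lesssim\mathcal W(x)|z-x_i|$ and $2(1-d)+\mathsf p=\eta-d$.

(ii) *Removing a variable:* $K(x,z)\mapsto\int K(x,z)\ell^{\eta-1}\mathrm dz$, where $\ell:=\operatorname{dist}(z,\{x_0,\dots,x_l\})$. Indeed, $\mathcal W(x,z)\asymp\mathcal W(x)\ell$, and

$$\Big(\int K\ell^{\eta-1}\mathrm dz\Big)^2\le\int K^2\ell^{\mathsf p}\,\mathrm dz\int\ell^{\eta-d}\,\mathrm dz.$$

**Step 2: products with unbiased estimators.** For $g=c+f$, let $Z_t^f$ be the likelihood ratio of $\mathbf P^g$ to $\mathbf P^c$ on $[0,t]$. Put

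$$q_s^f:=p_s^g/p_s^c,\qquad a_s^f(x,y):=q_s^f(x,y)f(x)+\nabla_xq_s^f(x,y),$$

$$\mathcal Q^f(s,x):=q^f_{s_1}(0,x_1)\;a^f_{s_2}(x_1,x_2)\otimes\dots\otimes a^f_{s_l}(x_{l-1},x_l)\otimes f(x_l).$$

Let $\pi_l$ be the measure $\prod_ip^c_{s_i}(x_{i-1},x_i)\,\mathrm ds\,\mathrm dx$ on $\{\sum s_i\le U\}$. We claim that, for finite linear combinations,

$$\Big\|\sum_f\alpha_f\mathcal Q^f\Big\|_{L^2(\pi_l)}\le\Big\|\sum_f\alpha_fZ_U^f\Big\|_{L^2(\mathbf P^c)}.\tag{A.8}$$

For tensor-valued coefficients $\alpha_f$, define the quadratic form $N_t(y;\cdot)$ by

$$N_t(y;\alpha_f)\,\mathrm dy=\mathbf E^c\Big[\big|\textstyle\sum_f\alpha_fZ_t^f\big|^2;\ X_t\in\mathrm dy\Big].$$

By Itô's isometry, the square of the right side of (A.8) is at least $\int_0^U\!\int N_t(y;\alpha_ff(y))\,\mathrm dy\,\mathrm dt$.

Under the $\mathbf P^c$-bridge ending at $X_t=y$, the conditional mean of $Z_t^f$ given the path up to $s<t$ is $Z_s^fq^f_{t-s}(X_s,y)$. By Itô's formula, this martingale has diffusion coefficient $Z_s^fa^f_{t-s}(X_s,y)$. Jensen's inequality and Itô's isometry therefore give

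$$N_t(y;\alpha_f)\ge\int_0^t\!\!\int N_s\big(x;a^f_{t-s}(x,y)\otimes\alpha_f\big)\,p^c_{t-s}(x,y)\,\mathrm dx\,\mathrm ds.$$

For almost every $(t,y)$, this holds for all coefficients simultaneously. Apply it $l-1$ times, and finish with Jensen's inequality $N_s(x;\alpha_f)\ge p_s^c(0,x)|\sum_f\alpha_fq_s^f(0,x)|^2$. This proves (A.8).

By the Riesz representation theorem, each $\Phi\in L^2(\pi_l)$ now yields a statistic $S_\Phi$ with

$$\mathbf E^gS_\Phi=\int\Phi\cdot\mathcal Q^f\,\mathrm d\pi_l\quad\text{for all }g\in\mathcal H^*,\qquad\|S_\Phi\|_{L^2(\mathbf P^c)}\le\|\Phi\|_{L^2(\pi_l)}.\tag{A.9}$$

**Step 3: expansion of the factors.** Let $|x-y|^2\le s\le U$. Dividing (A.4) by $p_s^c$ gives

$$q_s^f=1+\sum_{n=1}^mQ_n[f]+O_U(\vartheta^{m+1}),\qquad\nabla_xq_s^f=\sum_{n=1}^mQ_n'[f]+O_U(\vartheta^{m+1}),$$

where $Q_n=D_n/p_s^c$ and $Q_n'=\nabla_xQ_n$. By (A.1) and (A.5), these kernels have $L^1$ norms $O_U(1)$. With constants *independent of $U$*, they also satisfy

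$$|Q_n(z)|+\sqrt s\,|Q_n'(z)|\lesssim\sum_{i_0=0}^n\ \prod_{i\ne i_0}|z_{i+1}-z_i|^{1-d},\qquad z_0=x,\ z_{n+1}=y.\tag{A.10}$$

To see this, split the time integral according to its longest interval $s_{i_0}\ge s/(n+1)$. Bound that factor by its supremum. Integrate the others, using $\int_0^\infty t^{-1/2}e^{-\kappa't}\Gamma_t(z)\,\mathrm dt\lesssim|z|^{1-d}$ for $\kappa'>0$.

In $\nabla_xD_n$, every factor is a gradient, and the longest contributes $s^{-1/2}(s\wedge1)^{-d/2}$. In $D_n$ with $i_0=0$, the longest contributes $(s\wedge1)^{-d/2}$. In $D_n$ with $i_0\ge1$, it supplies the additional factor $s^{-1/2}e^{-\kappa s/(n+1)}\le s_0^{-1/2}e^{-\kappa s_0/(n+1)}$, which we use for the $s_0$ integral. Finally, $p_s^c\asymp(s\wedge1)^{-d/2}$ and $|\nabla\log p_s^c|\lesssim s^{-1/2}$. This proves (A.10).

**Step 4: inversion.** Partition $\mathbb T^l$ according to the first ordering that attains $\mathcal W$. On each part, permute the variables and tensor indices of $K$ into that order, and add the results. This defines a bounded linear map $K\mapsto K^\circ$ on $\mathbb H_l$. It satisfies $K^\circ[f]=K[f]$, and $\prod|x_i-x_{i-1}|=\mathcal W(x)$ wherever $K^\circ\ne0$.

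For a constant $B\ge d$, put $r_i:=B|x_i-x_{i-1}|^{1-\eta}$ and $U:=2mdB^2$. Let $\bar{\mathcal Q}^f(x)$ be the average of $\mathcal Q^f(s,x)$ over $s_i\in[r_i^2,2r_i^2]$, $1\le i\le l$. Step 3 applies to these times. Insert its expansions and discard the terms of degree greater than $m$. We obtain

$$\int K^\circ\cdot\bar{\mathcal Q}^f\,\mathrm dx=K[f]+\sum_{l'=l}^m(\mathcal R_{l'l}K)[f]+O_B(\vartheta^{m+1}\|K\|),\tag{A.11}$$

with linear maps $\mathcal R_{l'l}$ that do not depend on $f$.

In each term, the factor $a^f(x_i,x_{i+1})$ is replaced by $f(x_i)$, by $f(x_i)Q_n[f]$ or by $Q_n'[f]$. Let $\mathcal I$ be the set of indices $i$ with the last choice. By (A.10), the kernel of the term is dominated by a finite sum of kernels obtained from $|K^\circ|$ as follows. First add variables by operation (i). Then integrate out each $x_i$, $i\in\mathcal I$, with weight $1/r_{i+1}$.

Carry out these integrations in increasing order of $i$. When $x_i$ is removed, $x_{i+1}$ is still present. Hence $1/r_{i+1}\le B^{-1}\ell^{\eta-1}$, where $\ell$ is the distance from $x_i$ to the remaining points, and operation (ii) applies. The term therefore has norm at most $CB^{-|\mathcal I|}\|K\|$, with $C$ independent of $B$.

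Every term of degree $l$ other than $K[f]$ has $\mathcal I\ne\emptyset$. So we can fix $B$ such that $\|\mathcal R_{ll}\|\le1/2$ for all $l\le m$. The block triangular operator $I+\mathcal R$ on $\bigoplus_{l\le m}\mathbb H_l$ then has a bounded inverse, uniformly in $c$. Put $(K_l'):=(I+\mathcal R)^{-1}(K_l)$. By (A.11),

$$\Psi(g)=K_0+\sum_{l=1}^m\int K_l'^\circ\cdot\bar{\mathcal Q}^f\,\mathrm dx+O(\vartheta^{m+1}).$$

**Step 5: truncation.** Restrict these integrals to $\{\mathcal W\ge\vartheta^{2m}\}$. Since $\bar{\mathcal Q}^f$ is bounded and $\int\mathcal W^{-\mathsf p-1}<\infty$, Cauchy–Schwarz bounds the error by $O(\vartheta^m)$. Each restricted integral has the form (A.9), with

$$\Phi=K_l'^\circ\,\mathbb 1\{\mathcal W\ge\vartheta^{2m}\}\prod_i\frac{\mathbb 1\{r_i^2\le s_i\le2r_i^2\}}{r_i^2\,p^c_{s_i}(x_{i-1},x_i)}.$$

By (A.1),

$$\|\Phi\|^2_{L^2(\pi_l)}\lesssim\int_{\mathcal W\ge\vartheta^{2m}}|K_l'^\circ|^2\,\mathcal W^{(d-2)(1-\eta)}\lesssim\vartheta^{-2m(d-1)\eta}\le\vartheta^{-\zeta}.$$

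Let $S'$ be $K_0$ plus the sum of the corresponding statistics. Put $S:=S'\mathbb 1\{|S'|\le\vartheta^{-2m-2}\}$. The moments of $Z_U^f$ are bounded, so Hölder's inequality with exponents $2,4,4$ and Chebyshev's inequality give $\mathbf E^g|S-S'|\lesssim\vartheta^m$. Also $\mathbf E^c(Z_U^f)^{1+1/\vartheta}\le e^U$, so $\mathbf P^g(Z_U^f>2)\lesssim2^{-1/\vartheta}$. Therefore

$$\mathbf E^gS^2\le2\mathbf E^cS'^2+C\vartheta^{-4m-4}2^{-1/\vartheta}\lesssim\vartheta^{-\zeta}.\qquad\square$$

## Appendix B: Proofs

### B.1 Lower bounds

*Proof (of Theorem 1(a))* Two parallel constant drifts of lengths $M/2$ and $M/2+T^{-1/2}$ give the bound $T^{-1/2}$.

Let $1/h$ be the smallest integer such that $Th^{4\beta+2}\le1$ and $T^2h^{4\beta+d}\le1$. It remains to prove the bound $h^{2\beta}$. Fix a smooth divergence-free field $v$ supported in $(0,1)^d$ with $\|v\|_2=1$. For independent uniform signs $\theta_i$ and the points $x_i$ of the grid of mesh $h$, put

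$$b_\theta:=ch^\beta\sum_i\theta_i\,v((\cdot-x_i)/h).$$

Then $\rho=1$ and $e(b_\theta)=2c^2h^{2\beta}$. For small $c$, interpolation between integer orders shows that $b_\theta\in\mathcal S(\beta,L)$.

Let $\theta'$ be an independent copy of $\theta$, and let $V:=b_\theta\cdot b_{\theta'}$. By Girsanov's theorem, the $\chi^2$ divergence of the mixture from $\mathbf P_0$ satisfies

$$1+\chi^2=\mathbf E_{\theta,\theta'}\,\mathbf E_{b_\theta+b_{\theta'}}\exp\int_0^TV(X_t)\,\mathrm dt.$$

The drift is divergence-free, so the $L^2$ energy estimate for the Feynman–Kac semigroup bounds the inner expectation by $e^{T\Lambda}$, where

$$\Lambda:=\sup_{\|u\|_2=1}\int\big(Vu^2-\tfrac12|\nabla u|^2\big)\le\int V+4\|V\|_{\dot H^{-1}}^2.$$

For the last inequality, separate the mean of $u$, and use Poincaré's inequality and $\|V\|_\infty\to0$.

The function $V$ is linear in the independent signs $\theta_i\theta_i'$. Hence $\mathbf E\exp(2T\int V)\le\exp(2c^4T^2h^{4\beta+d})$. Further, $\|V\|_{\dot H^{-1}}^2$ is a nonnegative quadratic form in these signs, whose matrix $Q$ has operator norm $O(c^4h^{4\beta+d})$. The embedding of $L^{2d/(d+2)}$ in $H^{-1}$ gives $\operatorname{tr}Q\lesssim c^4h^{4\beta+2}$ for $d\ge3$. For $d=2$, the space $L^{4/3}$ gives $\operatorname{tr}Q\lesssim c^4h^{4\beta+1}$. In both cases $T\operatorname{tr}Q\lesssim c^4$. Gaussian linearization then yields

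$$\mathbf E\exp(8T\|V\|_{\dot H^{-1}}^2)\le\det(I-16TQ)^{-1/2}\le e^{Cc^4}.$$

By Cauchy–Schwarz, $\chi^2\le1/4$ for small $c$. Le Cam's method completes the proof. □

From now on, write

$$\varepsilon^2:=\frac{2\log T}{(2\beta+1)T},\qquad h_0:=(\varepsilon/L^2)^{1/(2\beta+1)},\qquad r:=\varepsilon/h_0=L^2h_0^{2\beta},$$

so that $\psi_T(\beta,L)=2\omega r$.

*Proof (of Theorem 1(b))* **(I) One cell.** Fix a small $\delta>0$ and $\nu\in\mathcal N$ with $s=\mathcal E=1$ and $m>\omega-\delta$. Take $\zeta\in C_c^\infty((0,1)^d)$ with $0\le\zeta\le1$ and $\int\zeta^2$ close to $1$.

Draw $\xi$ and $\xi'$ independently with densities proportional to $\nu_\parallel$ and $\nu_\perp$. Draw a uniform unit vector $n\perp\xi'$ and independent uniform phases $t,t'$. On the cube $(0,N)^d$, define

$$\varphi(x):=\big(2\textstyle\int\nu_\parallel\big)^{1/2}|\xi|^{-1}\zeta(x/N)\sin(\xi\cdot x+t),$$

$$v(x):=\sqrt{2m}\,|\xi'|^{-2}(n\xi'^\top-\xi'n^\top)\,\nabla\big[\zeta(x/N)\sin(\xi'\cdot x+t')\big],$$

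with $\varphi=0$ if $\nu_\parallel=0$. Then $\operatorname{div}v=0$. Put $\mathsf C(y,z):=\mathbf E\,(\nabla\varphi+v)(y)(\nabla\varphi-v)(z)^\top$. Since $\nu$ is smooth and supported in an annulus,

$$\mathsf C(y,z)=-\zeta(y/N)\zeta(z/N)\mathsf R_\nu(z-y)+O\big(N^{-1}(1+|z-y|)^{-d}\big),\qquad\nabla\mathbf E\varphi^2=O(1/N).$$

Consequently, as $N\to\infty$,

$$m_N:=N^{-d}\,\mathbf E\|v\|_2^2\to m\int\zeta^2,\qquad s_N:=N^{-d}\,\mathbf E\|\nabla\varphi+v\|^2_{\dot H^\beta(\mathbb R^d)}\to\int\zeta^2,$$

$$\mathcal E_N:=N^{-d}\int\Big(|\nabla\mathbf E\varphi^2(y)|^2+\int|\mathsf C(y,z)|^2G(z-y)\,\mathrm dz\Big)\mathrm dy\to\int\zeta^4.$$

Fix $N$ such that $m_N>\omega-2\delta$ and $s_N,\mathcal E_N<1+\delta$. The random parameters range over a compact set. We may therefore replace the law of $(\varphi,v)$ by a finitely supported symmetric law $\pi$ for which these three inequalities still hold. All quantities now refer to $\pi$.

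**(II) The prior.** Choose $h\sim h_0$ such that $1/(Nh)$ is an integer, and put $a^2:=(1-2\delta)r$. Divide $\mathbb T$ into cubes of side $Nh$ with corners $x_i$. Draw $(\varphi_i,v_i)$ independently from $\pi$. On the $i$-th cube, set

$$\Phi:=ah\,\varphi_i((\cdot-x_i)/h),\qquad V:=a\,v_i((\cdot-x_i)/h),\qquad b:=\nabla\Phi+e^{-2\Phi}V.$$

With $Z:=\int e^{2\Phi}=1+O(ah)$, we have

$$\rho=e^{2\Phi}/Z,\qquad J=V/Z,\qquad b^*=\nabla\Phi-e^{-2\Phi}V.$$

By the law of large numbers, $e(b)=2a^2(m_N+o_P(1))$. Since $a\asymp h^\beta$ and $\beta>\gamma$, we have $b\in\mathcal H(M)$ for large $T$.

Interpolation gives $\|w-\nabla\Phi-V\|_{\dot H^\beta}\lesssim a^2h^{1-\beta}\to0$. The quantity $\|\nabla\Phi+V\|_{\dot H^\beta}^2$ has mean $a^2h^{-2\beta}(s_N+o(1))$. It is a quadratic form in $O(h^{-d})$ independent, bounded, centered vectors of fixed dimension. By disjointness of the supports and interpolation, its matrix has operator norm $O(h^d)$. So its variance is $O(h^d)$, and $b\in\mathcal S(\beta,L)$ with probability tending to one.

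Finally, tilt the law of $b$ by the density $Z/\mathbf EZ=1+o(1)$. This preserves the statements above. Let $\bar{\mathbf P}$ be the resulting joint law of $b$ and $X$.

**(III) The likelihood ratio.** Let $\bar b_t$ be the conditional mean of $b(X_t)$ given the path up to time $t$. By the innovation theorem and Girsanov's formula [17, Ch. 7], the log-likelihood ratio of the mixture to $\mathbf P_0$ is

$$\mathcal L_T=\int_0^T\bar b_t\cdot\mathrm d\bar W_t+\frac12\int_0^T|\bar b_t|^2\,\mathrm dt+o(1),$$

where $\bar W$ is a Brownian motion under $\bar{\mathbf P}$.

Fix $t$, and put $y=X_t$ and $Y_s=X_{t-s}$. By time reversal, the likelihood of $b$ is

$$\rho(y)\exp\Big(\int_0^tb^*(Y_s)\cdot\mathrm dY_s-\frac12\int_0^t|b^*(Y_s)|^2\,\mathrm ds\Big).$$

The tilt cancels the factor $1/Z$, so the posterior is a product over the cubes. For the cube containing $y$, it is proportional to $e^\ell\pi$, where

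$$\ell:=2\Phi(y)+\int_0^tb^*(Y_s)\cdot\mathrm dY_s-\frac12\int_0^t|b^*(Y_s)|^2\,\mathrm ds$$

and the candidate fields are set to zero outside that cube.

The assumption $\beta<d/4-1$ implies $Th^{d-2}\to0$. By (A.1), the expected time spent by $Y$ in the cube is $O(h^2+Th^d)=O(h^2)$, from every starting point. Kac's bound and the Burkholder inequality show that each of the finitely many values of $\ell$ is $O(ah)$ in every $L^p$. Taylor's formula gives

$$\bar b_t=\mathbf E_\pi b(y)+\operatorname{Cov}_\pi(b(y),\ell)+O(a\max\ell^2).$$

Here $\mathbf E_\pi b=-2\mathbf E_\pi[\Phi V]+O(a^3h^2)$. Adding $2\mathbf E_\pi[(\nabla\Phi+V)\Phi]$ to the leading term leaves $\nabla\mathbf E_\pi\Phi^2$. Thus, up to $O(a^3h^2)$ in $L^2$,

$$\bar b_t=\nabla\mathbf E_\pi\Phi^2(y)+a^2\int_0^t\mathsf C\Big(\frac{y-x_i}h,\frac{Y_s-x_i}h\Big)\,\mathrm dY_s.$$

For $t\ge1$, let $B_t$ be this expression with the integral restricted to $[0,1]$. The omitted part has $L^2$ norm $O(a^2\sqrt{Th^d}+a^3h^2)=o(a^2h)$.

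By (A.4) and (A.5), $\int_0^1p_s^{b^*}(y,z)\,\mathrm ds=(1+o(1))G(z-y)$ within a cube. Hence, uniformly over the support of the prior,

$$\mathbf E_b|B_t|^2=a^4h^2(\mathcal E_N+o(1)),\qquad\mathbf E_b|B_t|^4\lesssim a^8h^4.$$

The process $B_t$ is stationary and depends on a time window of length one. Mixing and Chebyshev's inequality give

$$\int_0^T|\bar b_t|^2\,\mathrm dt=Ta^4h^2(\mathcal E_N+o_P(1))\le(1-2\delta+o_P(1))\,T\varepsilon^2.$$

The martingale term of $\mathcal L_T$ is therefore $O_P(\sqrt{\log T})$, and

$$\bar{\mathbf P}\big(\mathcal L_T>(1-\delta)T\varepsilon^2/2\big)\to0.$$

**(IV) Completion of the proof.** Let $E:=\{\hat e_T>\delta r\}$. By assumption,

$$\mathbf P_0(E)\le T^{-1/(2\beta+1)+o(1)}=e^{-(1+o(1))T\varepsilon^2/2}.$$

So $\bar{\mathbf P}(E)\le o(1)+e^{(1-\delta)T\varepsilon^2/2}\,\mathbf P_0(E)\to0$. With $\bar{\mathbf P}$-probability tending to one, we therefore have $b\in\mathcal S(\beta,L)$ and

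$$e(b)-\hat e_T\ge\big(2(1-2\delta)(\omega-2\delta)-\delta\big)r.$$

Let $\delta\to0$. □

### B.2 Upper bounds

*Proof (of Proposition 1)* Put $g:=b^*$, $g_y:=g(y+\cdot)$ and $Y_s^t:=X_{t-s}-X_t$. Given $X_t=y$, the process $Y^t$ is a diffusion started at $0$ with drift $g_y$. If $S$ is a square-integrable function of a bounded stretch of this path, then $S(Y^t)$ is predictable in $t$. The integral $\int S(Y^t)\cdot\mathrm dX_t$ has mean

$$\int j(y)\cdot\mathbf E^{g_y}S\,\mathrm dy\tag{B.1}$$

per unit time. The function $S$ may also depend on $y$.

**(I) The leading statistic.** Let $K_h$ be the convolution kernel of $k(hD)$ on $\mathbb T$. It is even. Poisson summation, applied to dyadic pieces in the case of $k_0$, gives $|K_h(z)|\lesssim(|z|+h)^{-d}$.

Put $H:=h^{1-\theta}$ with $\theta:=\delta/(2\delta+4)$. Then $H/h\ge T^{\delta\theta}$, and $H^{2\beta+1}\le h^{2\beta+1/2}$ for $\beta\le1/\delta$. Define

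$$G_H(z):=\int_0^{H^2}p_s^0(0,z)\,\mathrm ds,\qquad F:=\frac{K_h\,\mathbb 1\{|z|\le H\}}{G_H},\qquad S^{(1)}(Y):=\int_0^{H^2}F(Y_s)\,\mathrm dY_s.$$

On $\{|z|\le H\}$ we have $G_H\asymp|z|^{2-d}$, so $|F|\lesssim(|z|+h)^{-2}$. By (A.1), Kac's bound and the Burkholder inequality, the martingale part of $S^{(1)}$ is $O(1/h)$ and its drift part is $O(\log T)$, in every $L^p$.

By (A.5), the occupation density of $Y$ up to time $H^2$ is $(1+O(H))G_H$ on $\{|z|\le H\}$. Hence

$$h^2\,\mathbf E^{g_y}|S^{(1)}|^2=h^2\int_{|z|\le H}\frac{|K_h|^2}{G_H}+o(1)\le\sigma^2(k)+o(1).\tag{B.2}$$

For $k\in\mathcal K$, the last step uses rescaling and dominated convergence. For $k_0$, the integral is $O(h^{-2})$, and this fixes the constant $\sigma(k_0)$.

**(II) Its bias.** Apply (A.4) with $c=0$ and order $l_0:=\lceil2/\delta\rceil$. We obtain

$$\mathbf E^{g_y}S^{(1)}=\int_{|z|\le H}K_h(z)g(y+z)\,\mathrm dz+\sum_{l=1}^{l_0}\mu_l[g_y]+O(H^{l_0+1}\log T).$$

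Here $\mu_l(z_0,\dots,z_l):=F(z_0)\otimes\int_0^{H^2}D_l(z_1,\dots,z_l)\,\mathrm ds$, where $D_l$ has endpoints $0$ and $z_0$. These kernels satisfy

$$\int|\mu_l(z)|\prod_{i=0}^l(1+|z_i|/H)^d\,\mathrm dz\lesssim H^l\log T.\tag{B.3}$$

This follows as (A.5) does, using $\int|K_h|\lesssim\log T$ and $\Gamma_s(z)(1+|z|/\sqrt s)^p\lesssim\Gamma_{2s}(z)$.

We claim that

$$\Big|\int j(y)\cdot\big(\mu_l[g_y]-\mu_l[\chi_Hg_y]\big)\,\mathrm dy\Big|\lesssim H^{l+2\beta}\log T.\tag{B.4}$$

Telescope the difference, so that each term has one factor $(I-\chi_H)g$. This factor has $L^2$ norm $O(H^\beta)$ and only frequencies $|\xi|>1/H$. Apply $\chi_{2(l+1)H}$ successively to $j$ and to the other $l$ factors. Each replacement costs $O(H^{l+2\beta}\log T)$, by (B.3) and Hölder's inequality with two factors in $L^2$ and the rest in $L^\infty$. After all replacements, the frequencies cannot sum to zero, so the integral over $y$ vanishes. This proves (B.4).

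**(III) The correction.** Define the vector-valued polynomial

$$\Psi(u):=\int_{|z|>H}K_h(z)u(z)\,\mathrm dz-\sum_{l=1}^{l_0}\mu_l[\chi_Hu].$$

Part (II) shows that

$$\int j(y)\cdot\big(\mathbf E^{g_y}S^{(1)}+\Psi(g_y)\big)\,\mathrm dy=-A(k,h)+O(h^{2\beta+1/2}\log T).\tag{B.5}$$

Expanded about any $c\in\mathcal H^*$, the polynomial $\Psi$ has norm $O(H^{-1}\log T)$ in the sense of Proposition 2. For its first term, $\int_{|z|>H}|K_h|^2|z|^{d-2}\lesssim H^{-2}$. For the others, the kernel $\phi_H$ of $\chi_H$ satisfies

$$\int\phi_H^2(x-z)|x|^{d-2}\,\mathrm dx\lesssim H^{-2}(1+|z|/H)^{d-2}.$$

Minkowski's inequality and (B.3) then bound the $l$-th term by $CH^lH^{-(l+1)}\log T$.

Condition on a pilot that satisfies (A.3). Choose $c_y$ as the element of a fixed finite $\vartheta_T$-net of $\mathcal H^*$ that is closest to $\tilde b^*(y+\cdot)$ in the supremum norm, with ties broken by a fixed order. Then $\|c_y-g_y\|_\infty\le3\vartheta_T$.

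Apply Proposition 2 to each coordinate of $\Psi$ and each element of the net, with $m$ large and $\zeta$ small. We obtain statistics $S_y^{(2)}$, jointly measurable in $y$ and the path, such that

$$|\mathbf E^{g_y}S_y^{(2)}-\Psi(g_y)|\le T^{-1},\qquad\mathbf E^{g_y}|S_y^{(2)}|^2\le h^{-2}T^{-\delta\theta}.\tag{B.6}$$

**(IV) Averaging.** After the pilot period, form blocks of length $\Delta_T:=\log^3T$, each preceded by a gap of length $U+\log^2T$. Their total length is $(1+o(1))T$. On each block, compute

$$V^{(1)}:=\frac1{\Delta_T}\int S^{(1)}(Y^t)\cdot\mathrm dX_t,\qquad V^{(2)}:=\frac1{\Delta_T}\int S^{(2)}_{X_t}(Y^t)\cdot\mathrm dX_t.$$

Let $-\hat A(k,h)$ be the mean of the $V^{(1)}$ plus the median of $\lceil\log^2T\rceil$ group means of the $V^{(2)}$. By (B.1), (B.5) and (B.6),

$$\mathbf EV^{(1)}+\mathbf EV^{(2)}=-A(k,h)+o(h^{2\beta})+O(1/T).$$

By (B.6), Chebyshev's inequality and a binomial tail bound, the median is within $o(1/(h\sqrt T))$ of $\mathbf EV^{(2)}$ outside a negligible event.

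The martingale part of $V^{(1)}$ has variance at most $(\sigma^2(k)+o(1))/(h^2\Delta_T)$, by (B.2). In its drift part, the covariances at lags up to $H^2$ are $O(h^{-2})$. At a larger lag $s$, the Markov property lets us replace the earlier integrand by its conditional mean given its endpoint, which is $O(\log T)$. The covariance is then $O(h^{-1}e^{-\kappa s}\log T)$. Hence

$$h^2\Delta_T\operatorname{Var}V^{(1)}\le\sigma^2(k)+o(1).$$

All moments of $hV^{(1)}$ are bounded, so truncating it at $T^{1/4}$ has a negligible effect. Bernstein's inequality now gives (4.1). □

*Proof (of Theorem 2(a))* For $\beta<d/4-1$, use $\hat e_h$ with $h=T^{-1/(4\beta+2)}$ and a fixed small $\delta$. Lemma 1 and integration of (4.1) bound its squared risk by $C(h^{4\beta}+(Th^2)^{-1})$.

For $\beta\ge d/4-1$, put $h:=T^{-2/(4\beta+d)}$. Condition on a pilot that satisfies (A.3). Choose a fixed $m$ with $(\vartheta_T+h)^m\lesssim1/T$. From separate pieces of the path of length $\asymp T$, form the empirical unbiased estimators $\hat J_1,\hat J_2$ of $\chi_hJ$ and $\hat\rho_1,\dots,\hat\rho_{m-1}$ of $\chi_h\rho$. Set

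$$\hat e:=2\int\frac{\hat J_1\cdot\hat J_2}{\tilde\rho}\sum_{l=0}^{m-1}\prod_{i=1}^l\Big(1-\frac{\hat\rho_i}{\tilde\rho}\Big).$$

Its mean is $2\int|\chi_hJ|^2/\chi_h\rho+O(1/T)$. Expand this integral about $(J,\rho)$. The quadratic remainder is $O(h^{2\beta})$. So are the linear terms, because $|\langle u,(I-\chi_h)u'\rangle|\le h^{2\beta}\|u\|_{\dot H^\beta}\|u'\|_{\dot H^\beta}$.

By (A.2), each $\hat J_i$ or $\hat\rho_i$, tested against a function $F$, has variance $O(\|F\|_2^2/T)$. Pointwise,

$$\operatorname{Var}\hat J_i(x)\lesssim\frac1{Th^d},\qquad\operatorname{Var}\hat\rho_i(x)\lesssim\frac1T\sum_{0<|\xi|\le2/h}|\xi|^{-2}\lesssim1.$$

The last inequality uses $\beta\ge d/4-1$.

Now $\hat e-\mathbf E\hat e$ is a finite sum of integrals, each of a bounded function times a product of independent centered errors. In each product, condition on all errors but one, leaving out a current error if there is one. The second moment is $O(T^{-1}(1+(Th^d)^{-1}))$. The squared risk is therefore $O(h^{4\beta}+T^{-1}+T^{-2}h^{-d})=O(R_T^2(\beta))$. □

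*Proof (of Theorem 2(b))* Fix $\beta,L$, a large $B$ and a small $\delta'$. All estimates below are uniform over $\mathcal S(\beta,L)$. Put $h_1:=h_0/\sqrt\lambda$, and let $h_2$ be the largest power of $2$ not exceeding $Bh_0$.

We work on the event that none of the deviations in (4.1) with $u=10\sqrt{\log T}$ occurs, for $k_0,\dots,k_n$ and all dyadic bandwidths in $[T^{-1},T^{-\delta}]$. Its complement has probability $O(T^{-40})$.

**(I) The case $\hat h\le h_1$.** For $h\le h_1$, we have $h^{2\beta}\lesssim\lambda^{-1/2}\varepsilon/h$. So Lemma 1 rules out (4.3) for large $T$. By (4.2), and by (4.1) with $u^2=4\log(1/h)$, the probability that (4.4) holds for some $i$ is at most $3nh^2$. On $\{\hat h=h\}$, the squared error is $O(\lambda^2\log T/(Th^2))$. Summing over $h$, this case contributes $O(n\lambda^2T^{-1}\log^2T)=o(r^2)$ to the risk.

**(II) The case $\hat h>h_1$.** Put $\bar h:=(\hat h/\lambda)\wedge h_2$. No bandwidth below $\hat h$ satisfies (4.3), so a geometric sum gives

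$$|\hat e_{\hat h/\lambda}-\hat e_{\bar h}|\le Cr/B,$$

with $C$ independent of $B$ and $\delta'$. Next, sum the $L^2$ bounds from (4.1) over dyadic $h\in[h_1/\lambda,h_2]$. This bounds the $L^2$ norm of $\hat e_{\bar h}-e_{\bar h}$ by

$$C\Big(\delta h_2^{2\beta}+\frac{\lambda^{3/2}}{h_0\sqrt T}\Big)=o(r).$$

It remains to bound $|e(b)-e_{\bar h}|$. By Lemma 1 and the monotonicity of $\chi$, it is at most $2\tau+o(r)$, where

$$\tau:=\langle w,(I-\chi_{h_2})Pw\rangle\le B^{2\beta}r.$$

Take $k$ and $\alpha$ from Lemma 2. Choose $h'\in\mathcal G$, and $t$ in a fixed finite set of rationals in $[1,2]$, such that $h_0\le th'\le(1+\delta')h_0$. For large $T$, we have $k(t\,\cdot)=k_i$ for some $i\le n$. Lemmas 1 and 2 give

$$\tau\le A(k_i,h')+\alpha(1+\delta')^{2\beta}r+o(r).$$

If $A(k_i,h')\le(\sigma(k)+\delta')r$, then $\tau\le(1+\delta')^{2\beta}(\omega+2\delta')r+o(r)$.

Suppose instead that $A(k_i,h')>(\sigma(k)+\delta')r$. Since $4\log(1/h')\sim T\varepsilon^2$, the threshold in (4.4) is at most $(\sigma(k)+o(1))r$. By (4.1) with $u=(\log T)^{1/4}$, the bandwidth $h'$ is active with probability tending to one. On that event, $\bar h\le h'/\lambda$, and hence $|e(b)-e_{\bar h}|=o(r)$. On its complement, this error is $O(r)$. So its $L^2$ norm is $o(r)$.

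Combining the bounds, we obtain

$$\limsup_{T\to\infty}\ \sup_{b\in\mathcal S(\beta,L)}r^{-1}\big(\mathbf E_b(\tilde e_T-e(b))^2\big)^{1/2}\le2(1+\delta')^{2\beta}(\omega+2\delta')+C/B.$$

Let $B\to\infty$ and $\delta'\to0$, and recall that $\psi_T(\beta,L)=2\omega r$. □
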